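# Near-Optimal Design of Experiments for a Whole Confidence Region

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized linear model, the information in an experiment depends on the unknown parameter, so rounding algorithms for experimental design are applied at one pilot estimate. We ask how many experiments are needed to round a fractional design within a factor $1-\varepsilon$ at *every* parameter of a region simultaneously. When the linear predictors vary by $O(1)$ over the region, the answer depends on its shape. In dimension $p$, the worst-case budget is $\Theta(p/\varepsilon^2)$ for an ellipsoid, the same as for a single point. It is $\Theta(p\log m/\varepsilon^2)$ for a polytope with $m\le 2^p$ vertices and $\Theta(p^2/\varepsilon^2)$ for a box. The upper bounds are attained in polynomial time, without replacement, and for all regular optimality criteria at once. The lower bounds hold for minimax E-optimality in logistic regression when $\varepsilon$ is not too small. For minimax D-optimality, a budget of $O(p/\varepsilon^2)$ suffices whatever the shape.

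## 1. Introduction

Let $x_1,\dots,x_n\in\mathbb R^p$ be the rows of a design pool $X$ of full column rank. In a generalized linear model (GLM), the law of the response at $x_i$ depends on the parameter $\beta$ only through $x_i^\top\beta$. A design that gives weight $\pi_i$ to $x_i$ has Fisher information

$$\mathcal I(\pi;\beta)=\sum_{i=1}^n\pi_i\,w(x_i^\top\beta)\,x_ix_i^\top, \tag{1}$$

where $w>0$ is determined by the model. For example, $w(t)=e^t/(1+e^t)^2$ in logistic regression and $w(t)=e^t$ in Poisson regression. We identify a set $S\subseteq[n]$ with its indicator vector.

Allen-Zhu, Li, Singh and Wang (2017; 2021) showed that a budget linear in $p$ suffices to round a fractional design while nearly preserving one information matrix. To treat GLMs, Section 4 of their 2017 paper substitutes a pilot estimate $\check\beta$ for $\beta$. The guarantee then concerns $\check\beta$ alone. If the pilot misjudges the linear predictors by a constant, transferring the guarantee to the true parameter costs a constant factor, however small $\varepsilon$ is.

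An experimenter usually knows a region $B$ of plausible parameters. It may be a confidence ellipsoid, a norm ball, a list of scenarios, or an interval for each coefficient. The corresponding design problem is

$$\min_{|S|\le k}F(S),\qquad F(S)=\sup_{\beta\in B}f_\beta\big(\mathcal I(S;\beta)\big), \tag{2}$$

where each $f_\beta$ is an optimality criterion. We ask whether a linear budget still suffices when the pilot estimate is replaced by $B$.

We work without replacement. The setting with replacement follows by copying rows. Our main result is the following.

**Theorem 1.1.** *Let $B$ be $\kappa$-regular (Definition 2.1) and $\varepsilon\in(0,1)$. Set*

1. *$d=2$ if $B$ is an ellipsoid;*
2. *$d=1+\log m$ if $B$ is a set of $m$ points or their convex hull;*
3. *$d=p$ if $B$ is arbitrary.*

*Suppose $k\ge C\kappa^2dp/\varepsilon^2$, where $C$ is an absolute constant. Given $\pi\in[0,1]^n$ with $\|\pi\|_1\le k$, a randomized polynomial-time algorithm finds, with probability at least $2/3$, a set $\hat S$ with $|\hat S|\le k$ and*

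$$\mathcal I(\hat S;\beta)\succeq(1-\varepsilon)\,\mathcal I(\pi;\beta)\qquad\text{for all }\beta\in B. \tag{3}$$

*Table 1. Rounding over a region in logistic regression, when the predictors stay within a constant $R$ of their pilot values. The two sampling rows are what the matrix Chernoff bound (Tropp, 2012) gives with a union bound over $B$ or a net of $B$.*

| Method | Region | Budget | Criteria | Efficiency |
|---|---|---|---|---|
| Allen-Zhu et al. (2021), at the pilot | any | $O(p/\varepsilon^2)$ | all | $(1-\varepsilon)e^{-2R}$ |
| Independent sampling | $m$ points | $O(p\log(pm)/\varepsilon^2)$ | all | $1-\varepsilon$ |
| Independent sampling | any | $O(p^2\log(2/\varepsilon)/\varepsilon^2)$ | all | $1-\varepsilon$ |
| Theorem 1.1 | ellipsoid | $\Theta(p/\varepsilon^2)$ | all | $1-\varepsilon$ |
| Theorems 1.1, 5.1 | $m$ vertices | $\Theta(p\log m/\varepsilon^2)$ | all | $1-\varepsilon$ |
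| Theorems 1.1, 5.1 | box, or any | $\Theta(p^2/\varepsilon^2)$ | all | $1-\varepsilon$ |
| Theorem 4.1 | any | $O(p/\varepsilon^2)$ | minimax D | $1-\varepsilon$ |

Several comments are in order.

- For ellipsoids, one set of $O(p/\varepsilon^2)$ points satisfies a $p$-parameter family of matrix inequalities. Independent sampling can need $\Omega(p\log p)$ points to satisfy just one of them. In particular, logistic and Poisson designs with $\|x_i\|_2\le1$ and $\|\beta\|_2=O(1)$ can be rounded at a linear budget with no pilot.
- All three budgets are optimal in their dependence on $p$, $m$ and $\varepsilon$, in the ranges given in Section 5. For a box, no design with $o(p^2)$ points satisfies (3) in the worst case, even for a small constant $\varepsilon$.
- At a single parameter, every regular criterion admits a linear budget. Over a general region, E-optimality needs a quadratic budget, while D-optimality still needs only a linear one (Section 4).

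The proof converts the matrix problem into $n$ scalar problems. We draw one independent sample. For each weighting of the rows, we charge the spectral shortfall of the sample to the unsampled rows, as a vector of *debts* whose mean square is exponentially small. The supremum over $B$ can then be taken separately in each coordinate. This leaves a single fractional design of small mass, which the algorithm of Allen-Zhu et al. (2017) rounds.

### 1.1. Notations

We write $A\succeq A'$ when $A-A'$ is positive semidefinite. Products, minima and inequalities of vectors in $\mathbb R^n$ are coordinatewise. The standard basis vectors are $\mathbf e_j$, and $t_+=\max(t,0)$. Logarithms are natural. Running times count real arithmetic operations, eigendecompositions, Gaussian draws, and evaluations of $w$ and of elementary functions.

### 1.2. Related work

For one information matrix, Allen-Zhu et al. (2021) round without replacement when $k=\Omega(p/\varepsilon^2)$. Nikolov et al. (2022) prove that this budget is necessary for E-optimality. Lau and Zhou (2022) and Lau et al. (2024) give further algorithms and sharper constants. For $m$ scenarios one can stack the matrices block-diagonally and apply Silva et al. (2016), which yields a *weighted* design on $O(pm/\varepsilon^2)$ points.

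Parameter dependence is a classical difficulty in design for GLMs (Khuri et al., 2006). Minimax formulations such as (2) appear in Sitter (1992) and King and Wong (2000). Jambulapati et al. (2024) sparsify GLM loss functions, using weights and logarithmic factors. Chardon et al. (2024) bound empirical logistic Hessians uniformly under distributional assumptions on the covariates. We know of no earlier linear budget for (3) on an ellipsoid with an arbitrary pool, and of no earlier superlinear lower bound.

We borrow several ideas.

- Our potential combines the lower barrier of Batson et al. (2012) with the exponential potential of Ahlswede and Winter (2002). Dolbeault and Chkifa (2023) use a randomized lower barrier. Reis and Rothvoss (2026) and Akbas and Sra (2026) use determinants as potentials for random matrix sums.
- Controlling a random matrix through weights on its coordinates is in the spirit of Le et al. (2017).
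- The change of measure is a PAC-Bayesian argument (Catoni, 2007), combined with Maurey's empirical method.
- The nonnegative expansion in Section 3.3 adapts the Bernoulli factories of Nacu and Peres (2005).
- The Gaussian identity used for ellipsoids is classical; compare Degorre et al. (2005).

## 2. Regular regions and continuous relaxation

**Definition 2.1 (Regular regions).** Let $\kappa\ge1$ be an integer. The region $B$ is *$\kappa$-regular* if we are given $\check\beta\in\mathbb R^p$, $R>0$ and numbers $\underline w_i>0$ such that, for every $i$:

1. $|x_i^\top(\beta-\check\beta)|\le R$ for all $\beta\in B$;
2. the function $\phi_i(t)=w(x_i^\top\check\beta+2Rt)/\underline w_i$ satisfies $1\le\phi_i\le\kappa$ and $|\phi_i''|\le\kappa$ on $[-1,1]$.

The logistic and Poisson models satisfy $|w'|\le w$ and $|w''|\le w$. For them $\kappa=\lceil(1+4R^2)e^{4R}\rceil$ works for every pilot. Any positive $C^2$ function $w$ is covered when the predictors lie in a bounded interval.

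Some bound on $R$ is necessary. Consider logistic regression with $p\ge2$ and no two rows parallel. Letting $\beta\to\infty$ orthogonally to $x_i$ and to no other row shows that (3) forces $i\in\hat S$ whenever $\pi_i>0$.

Put $v_i=\sqrt{\underline w_i}\,x_i$ and $t_i(\beta)=x_i^\top(\beta-\check\beta)/(2R)$, and define

$$M(a)=\sum_i a_iv_iv_i^\top,\qquad \omega=\omega(\beta)=\big(\phi_i(t_i(\beta))\big)_{i\le n}\in[1,\kappa]^n .$$

Then $\mathcal I(\pi;\beta)=M(\pi\omega)$. The shape of $B$ enters the proof only through the next definition.

**Definition 2.2 (Capacity).** The region has *capacity at most $d$* if there is a random vector $\zeta\in[-1,1]^n$ with the following property. For each $\beta\in B$, some random variable $D_\beta\ge0$ on the same probability space satisfies

$$\mathbb E D_\beta=1,\qquad \mathbb E D_\beta^2\le e^d,\qquad \mathbb E[D_\beta\,\zeta]=t(\beta).$$

**Lemma 2.1.** *In each case of Theorem 1.1, the capacity is at most $d$.*

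*Proof.* (1) Write $B=\{\check\beta+Eb:\|b\|_2\le1\}$ and $z_i=E^\top x_i/(2R)$. Then $\|z_i\|_2\le1$ and $t_i(\beta)=z_i^\top b$. Let $g$ be a standard Gaussian vector and $\gamma_0=\mathbb E(g_1)_+\approx0.399$. Set

$$\zeta_i=\|z_i\|_2\,\mathrm{sign}(z_i^\top g),\qquad D_\beta=(b^\top g)_+/\gamma_0+1-\|b\|_2 .$$

Clearly $\mathbb ED_\beta=1$. The triangle inequality in $L_2$ gives $\mathbb ED_\beta^2\le1/(2\gamma_0^2)<e^2$. Since $\zeta_i$ is odd in $g$,

$$\mathbb E[D_\beta\zeta_i]=\mathbb E[(b^\top g)\zeta_i]/(2\gamma_0)=z_i^\top b .$$

(2) Let $\zeta=t(\beta_l)$, where $\beta_l$ is chosen uniformly among the $m$ points. For a convex combination $\beta=\sum_l\lambda_l\beta_l$, take $D_\beta=m\lambda_l$. Then $\mathbb ED_\beta^2\le m$.

(3) Let $b$ be uniform in the symmetric polytope $P=\{b:\|Xb\|_\infty\le2R\}$, and let $\zeta=Xb/(2R)$. The set $\beta-\check\beta+P/2$ lies in $P$ and has centroid $\beta-\check\beta$. Let $D_\beta$ be $2^p$ times its indicator. Then $\mathbb ED_\beta^2=2^p$. □

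The algorithm only needs to sample $\zeta$. In case 3 this can be done in polynomial time up to negligible total variation error (Lovász and Vempala, 2006).

A criterion $f$ is *regular* in the sense of Allen-Zhu et al. (2017) if it is convex, nonincreasing in the semidefinite order, and homogeneous of degree $-1$. The A-, D-, T-, E-, V- and G-criteria are examples. For regular $f_\beta$, the convex relaxation of (2) is

$$\min\{F(\pi):\ \pi\in[0,1]^n,\ \|\pi\|_1\le k\}. \tag{4}$$

Inequality (3) gives $F(\hat S)\le F(\pi)/(1-\varepsilon)$. Hence Theorem 1.1 bounds the integrality gap of (4), and it turns any approximate solution of (4) into one of (2). When $B$ is a finite list, (4) is a standard convex program. For infinite $B$ we do not address the cost of solving it.

We use the following consequence of the rounding algorithm for a single matrix.

**Fact 2.2.** *Given $r\in[0,\infty)^n$, one can find in polynomial time a set $T\subseteq\operatorname{supp}r$ with $|T|\le32\|r\|_1+4p$ such that $M(\mathbf 1_T\,\omega)\succeq M(\min(r,\omega))$ for every vector $\omega\ge1$.*

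*Proof.* Let $r'\in[0,1]^n$ have integer sum $k'\ge4p$. Algorithm 1 of Allen-Zhu et al. (2017) returns a set $T'$ of $k'$ distinct rows with $M(\mathbf 1_{T'})\succeq M(r')/32$. This is their Eq. (14) with $\alpha=8\sqrt p$ and $u=1/32$, applied in the range of $M(r')$.

Put every row with $r_i\ge1/32$ into $T$. On the rest of the support, increase the weights $32r_i$ within $[0,1]$ until their sum first becomes an integer at least $4p$, and add the resulting set $T'$. If there are too few rows to do so, add them all. □

## 3. Sparsification via debts

Throughout this section $d\ge1$ bounds the capacity, and

$$\eta=\varepsilon/40,\qquad \mu=40\kappa^2d/\eta,\qquad \pi^0=(1-\varepsilon/2)\pi .$$

### 3.1. Whitening with a reserve

We first add a small reserve design $\nu$, relative to which every row that remains uncertain is short.

**Lemma 3.1.** *One can find in polynomial time a vector $0\le\nu\le1-\pi^0$ with $\|\nu\|_1\le5\mu p$ such that $\rho=\pi^0+\nu$ and $H=M(\nu)/\mu\succ0$ satisfy*

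$$v_i^\top H^{-1}v_i\le1\qquad\text{whenever }\rho_i<1. \tag{5}$$

*Proof.* Maximize the concave function $G(\nu)=2\mu\log\det M(\nu)-\|\nu\|_1$ over $0\le\nu\le1-\pi^0$, to additive accuracy $\mu$. While some $i$ violates (5), raise $\nu_i$ to its upper limit. There are at most $n$ such steps. An increase by $\Delta\le1$ changes $G$ by at least $2\mu\log(1+\Delta/\mu)-\Delta\ge0$.

The final $\nu$ is therefore still within $\mu$ of optimal. Hence

$$\mu\ge G(\nu/2)-G(\nu)=\|\nu\|_1/2-2\mu p\log2,$$

which gives the bound on $\|\nu\|_1$. □

If $C$ is large enough, then $\|\rho\|_1\le(1-\varepsilon/4)k$. Since $\omega\ge1$, we also have $M(\rho\omega)\succeq M(\pi^0\omega)+\mu H$. It follows that

$$(1-\varepsilon/2)M(\rho\omega)-\tfrac\mu2H\succeq(1-\varepsilon)M(\pi\omega). \tag{6}$$

Now draw independent $s_i\sim\mathrm{Bernoulli}(\rho_i)$, and let $S_0=\{i:s_i=1\}$. This one sample serves for all $\beta$.

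### 3.2. Smallest eigenvalue as a vector of debts

For $A\succ0$ define the potential

$$\Phi(A)=-\log\det(I-e^{-A})\ge0 .$$

It acts as a logarithmic barrier on small eigenvalues and decays exponentially on large ones.

**Lemma 3.2.** *Let $A\succ0$, $u\in\mathbb R^p$ and $\alpha=u^\top(e^A-I)^{-1}u$. Suppose $\xi\in\mathbb R$ satisfies $\xi\|u\|_2^2<1$ and $1+\xi\alpha>0$. Then $A'=A-\log(I-\xi uu^\top)$ is positive definite, and*

$$\Phi(A')\le\Phi(A)-\log(1+\xi\alpha).$$

*Proof.* Let $Y=e^{-A/2}(I-\xi uu^\top)e^{-A/2}\succ0$. The matrix $I-Y$ is a rank-one perturbation of $I-e^{-A}\succ0$, with determinant $(1+\xi\alpha)\det(I-e^{-A})>0$. Thus $Y\prec I$.

The Golden–Thompson inequality in its majorization form (Bhatia, 1997, Section IX.3) gives

$$\operatorname{tr}e^{l(U+V)}\le\operatorname{tr}\big(e^{U/2}e^Ve^{U/2}\big)^l$$

for symmetric $U,V$ and integers $l\ge1$. Therefore

$$\sum_{l\ge1}\frac{\operatorname{tr}e^{-lA'}}l\le\sum_{l\ge1}\frac{\operatorname{tr}Y^l}l=-\log\det(I-Y)=\Phi(A)-\log(1+\xi\alpha).$$

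The series on the left converges, which forces $A'\succ0$. Its sum is $\Phi(A')$. □

**Lemma 3.3 (Debts).** *Let $h\in[0,1]^n$, $\lambda\in(0,1/2]$ and $L\ge1$. From $s$ one can compute a vector $c=\mathrm{DEBT}(s,h,\lambda,L)$ with $0\le c\le1-s$ such that, for every outcome of $s$,*

$$M\big(h(s+\rho c)\big)\succeq(1-2\lambda)M(h\rho)-\frac L\lambda H. \tag{7}$$

*Moreover,*

$$\mathbb E_s\exp\Big(\frac19\sum_i\rho_ic_i^2\Big)\le\exp(pe^{-L}),\qquad\text{and hence}\qquad \mathbb E_s\sum_i\rho_ic_i^2\le9pe^{-L}. \tag{8}$$

*Proof.* Start from $A_0=LI$. For $i=1,\dots,n$ set

$$
\begin{aligned}
u_i&=\sqrt{\lambda h_i}\,H^{-1/2}v_i, & \alpha_i&=u_i^\top(e^{A_{i-1}}-I)^{-1}u_i, & \theta_i&=\alpha_i/(1+\alpha_i),\\
c_i&=(1-s_i)\theta_i, & \xi_i&=s_i+\rho_ic_i-\rho_i, & A_i&=A_{i-1}-\log(I-\xi_iu_iu_i^\top).
\end{aligned} \tag{9}
$$

We have $|\xi_i|\le1$. If $\rho_i=1$ then $\xi_i=0$, and otherwise $\|u_i\|_2^2\le\lambda\le1/2$ by (5). Direct calculation gives

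$$1+\xi_i\alpha_i=\begin{cases}(1-\rho_i\theta_i)/(1-\theta_i),&s_i=1,\\ 1-\rho_i\theta_i,&s_i=0.\end{cases} \tag{10}$$

Both values are positive, so Lemma 3.2 shows inductively that every $A_i\succ0$.

*Proof of (7).* We use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, together with $\xi_i^2\le|\xi_i|\le(s_i+\rho_ic_i)+\rho_i$. These give

$$A_i-A_{i-1}\preceq(\xi_i+\lambda\xi_i^2)u_iu_i^\top\preceq\big[(1+\lambda)(s_i+\rho_ic_i)-(1-\lambda)\rho_i\big]u_iu_i^\top .$$

Sum over $i$, use $A_n\succ0$, and conjugate by $H^{1/2}$ to obtain

$$LH+\lambda(1+\lambda)M(h(s+\rho c))\succeq\lambda(1-\lambda)M(h\rho).$$

Dividing by $\lambda(1+\lambda)$ yields (7).

*Proof of (8).* The function $x\mapsto\sqrt{1-x}+x^2/8$ is concave on $[0,1]$. Apply Jensen's inequality to a variable that equals $\theta_i$ with probability $\rho_i$ and $0$ otherwise. Using also $e^{x/9}\le1+x/8$ on $[0,1]$, we get

$$\sqrt{1-\rho_i\theta_i}\ \ge\ \rho_i\sqrt{1-\theta_i}+(1-\rho_i)\Big(1+\frac{\rho_i\theta_i^2}8\Big)\ \ge\ \rho_i\sqrt{1-\theta_i}+(1-\rho_i)e^{\rho_i\theta_i^2/9}.$$

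The number $\theta_i$ depends only on $s_1,\dots,s_{i-1}$. By (10), the last display says that

$$\mathbb E\big[(1+\xi_i\alpha_i)^{-1/2}e^{\rho_ic_i^2/9}\ \big|\ s_1,\dots,s_{i-1}\big]\le1 .$$

By Lemma 3.2, $\exp\big(\Phi(A_i)/2+\sum_{j\le i}\rho_jc_j^2/9\big)$ is then a supermartingale. Finally, $\Phi(A_n)\ge0$ and $\Phi(A_0)=-p\log(1-e^{-L})\le2pe^{-L}$. □

### 3.3. Splitting the weights into nonnegative layers

Let $\zeta^1,\zeta^2,\dots$ be independent copies of $\zeta$, independent of $s$. Write $\mathbb E_0$ for expectation over these copies, and $\mathbb E_\beta$ for expectation after tilting each copy by $D_\beta$. Under $\mathbb E_\beta$ the copies are independent with mean $t(\beta)$. If $Z\ge0$ depends only on the first $N$ copies, Cauchy–Schwarz gives

$$\mathbb E_\beta Z\le e^{Nd/2}\,(\mathbb E_0Z^2)^{1/2}\qquad\text{for all }\beta\in B. \tag{11}$$

From now on $N$ ranges over the integers $\kappa\le N\le N_1:=\lceil2\kappa/\eta\rceil$. Put $K_\kappa=\kappa$, and $K_N=2\kappa/(N(N-1))$ for $N>\kappa$. Telescoping and the bound $K_N\le4\kappa/N^2$ for $N>\kappa$ give

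$$\sum_NK_N\le3\kappa,\qquad\sum_{N>\kappa}K_N\sqrt{N/\kappa}\le8,\qquad\sum_NK_N\sqrt{N/\kappa}\le9\kappa. \tag{12}$$

**Lemma 3.4.** *There are explicit functions $h_N=h_N(\zeta^1,\dots,\zeta^N)\in[0,K_N]^n$, not depending on $\beta$, such that for every $\beta\in B$ the vectors $a_N=\mathbb E_\beta h_N$ satisfy*

$$(1-\eta)\,\omega\le\sum_Na_N\le\omega .$$

*Proof.* Fix a coordinate $i$ and drop it from the notation. Let $\bar\zeta$ be the mean of $\zeta^1,\dots,\zeta^N$, and put $g_N=\phi(\bar\zeta)-\kappa/N$. Define $h_\kappa=g_\kappa$, which lies in $[0,\kappa]$. For $N>\kappa$, let $\bar\zeta^{-l}$ be the mean with the $l$-th copy omitted, and define

$$h_N=\phi(\bar\zeta)-\frac1N\sum_{l=1}^N\phi(\bar\zeta^{-l})+\frac{\kappa}{N(N-1)} .$$

The differences $\bar\zeta^{-l}-\bar\zeta=(\bar\zeta-\zeta^l)/(N-1)$ have average zero and mean square at most $(N-1)^{-2}$. By Taylor's theorem, the first two terms of $h_N$ together have absolute value at most

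$$\frac{\kappa}{2(N-1)^2}\le\frac\kappa{N(N-1)}.$$

Thus $0\le h_N\le K_N$.

For $N>\kappa$ we have $\mathbb E_\beta h_N=\mathbb E_\beta g_N-\mathbb E_\beta g_{N-1}$, so $\sum_Na_N=\mathbb E_\beta g_{N_1}$. Under $\mathbb E_\beta$, the mean of $N_1$ copies has expectation $t(\beta)$ and variance at most $1/N_1$. Taylor's theorem therefore places $\mathbb E_\beta g_{N_1}$ in $[\omega-3\kappa/(2N_1),\,\omega]$. This proves the claim, because $\omega\ge1$. □

### 3.4. Proof of Theorem 1.1

**Averaging.** For parameters $\lambda_N\in(0,1/2]$ and $L_N\ge1$, let

$$c_N=\mathrm{DEBT}(s,h_N/K_N,\lambda_N,L_N),\qquad \bar c=\bar c(\beta)=\sum_N\mathbb E_\beta[h_Nc_N].$$

The layers are nonnegative and $c_N\le1-s$, so Lemma 3.4 gives

$$0\le\bar c\le(1-s)\,\omega. \tag{13}$$

Inequality (7) holds for every value of the copies $\zeta^l$. Multiply it by $K_N$, apply $\mathbb E_\beta$, and sum over $N$. For every $s$ and every $\beta\in B$, this gives

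$$M(s\omega+\rho\bar c)\succeq M\Big(\rho\sum_N(1-2\lambda_N)a_N\Big)-\Big(\sum_N\frac{K_NL_N}{\lambda_N}\Big)H. \tag{14}$$

Choose $\lambda_N=\eta\sqrt{N/\kappa}$ and $L_N=2Nd$. Note that $\lambda_N\le\sqrt{3\eta}<1/2$. By (12) and $a_\kappa\le\omega$,

$$\sum_N2\lambda_Na_N\le2\eta(\omega+8)\le18\eta\,\omega,\qquad\sum_N\frac{K_NL_N}{\lambda_N}\le\frac{18\kappa^2d}\eta .$$

Since $19\eta\le\varepsilon/2$, inequality (14) becomes

$$M(s\omega+\rho\bar c)\succeq(1-\varepsilon/2)M(\rho\omega)-\frac{18\kappa^2d}{\eta}H. \tag{15}$$

**One debt vector for the whole region.** Let $\psi_{N,i}=\mathbb E_0c_{N,i}^2$, which is a function of $s$. By (11), for all $\beta\in B$,

$$\bar c_i(\beta)\le y_i:=\sum_NK_Ne^{Nd/2}\sqrt{\psi_{N,i}}. \tag{16}$$

The vector $y$ does not depend on $\beta$. By (8) and Fubini's theorem,

$$\mathbb E_s\sum_i\rho_i\psi_{N,i}\le9pe^{-2Nd}. \tag{17}$$

**Estimating the debts.** Let $\hat\psi_{N,i}$ be the average of $c_{N,i}^2$ over $k^4$ independent draws of $(\zeta^1,\dots,\zeta^N)$. Define $\hat y$ as in (16), with $\hat\psi$ in place of $\psi$, and put

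$$r=\rho\hat y,\qquad \Delta=\sum_i\rho_i(y_i-\hat y_i)_+ .$$

Both $y$ and $\hat y$ vanish on $S_0$. Since $\hat\psi$ is unbiased, Cauchy–Schwarz with (12), (17) and $\|\rho\|_1\le k$ gives

$$\mathbb E\|r\|_1\le\sum_NK_Ne^{Nd/2}\sqrt{9kpe^{-2Nd}}\le9\kappa\sqrt{kp}.$$

Given $s$, the estimate $\hat\psi$ has variance at most $\psi/k^4$, because $c^2\in[0,1]$. Also $|\sqrt\psi-\sqrt{\hat\psi}|\le|\psi-\hat\psi|/\sqrt\psi$ when $\psi>0$. Hence

$$\mathbb E\Big[\big(\sqrt\psi-\sqrt{\hat\psi}\big)_+\ \Big|\ s\Big]\le\min(\sqrt\psi,\,k^{-2})\le\psi^{1/4}/k .$$

Hölder's inequality, (17) and $k\ge9p$ now give

$$\mathbb E\Delta\le\sum_NK_Ne^{Nd/2}\,k^{-1/4}\big(9pe^{-2Nd}\big)^{1/4}\le3\kappa .$$

By the inequalities of Markov and Chebyshev, with probability at least $0.7$ we have all of

$$\|r\|_1\le90\kappa\sqrt{kp},\qquad\Delta\le30\kappa,\qquad|S_0|\le\|\rho\|_1+\sqrt{10k}. \tag{18}$$

**Paying the debts.** Assume (18). Apply Fact 2.2 to $r$ to obtain a set $T$, which is disjoint from $S_0$. Let $\hat S=S_0\cup T$. For $C$ large enough,

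$$|\hat S|\le(1-\varepsilon/4)k+\sqrt{10k}+2880\kappa\sqrt{kp}+4p\le k .$$

By (13) and (16),

$$\rho\bar c\le\min(\omega,\rho y)\le\min(\omega,r)+\rho(y-\hat y)_+ .$$

Every row outside $S_0$ has $\rho_i<1$, and so satisfies $v_iv_i^\top\preceq H$ by (5). Thus $M(\rho\bar c)\preceq M(\mathbf 1_T\omega)+\Delta H$. Substitute this into (15) and use $\Delta\le\kappa^2d/\eta$. For every $\beta\in B$,

$$\mathcal I(\hat S;\beta)=M\big((s+\mathbf 1_T)\omega\big)\succeq(1-\varepsilon/2)M(\rho\omega)-\tfrac\mu2H .$$

Inequality (6) now gives (3). The margin between $0.7$ and $2/3$ covers the sampling error in case 3. There are at most $N_1\le k$ layers, and we may assume $k<n$, so the running time is polynomial. □

The construction is summarized below.

> **Algorithm 1** Rounding over a region
>
> **Input:** the pool, $\pi$, $k$, $\varepsilon$, the data of Definition 2.1, a capacity bound $d$, and a sampler for $\zeta$.
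>
> 1. Compute $\rho$ and $H$ by Lemma 3.1.
> 2. Draw $s_i\sim\mathrm{Bernoulli}(\rho_i)$ independently.
> 3. For each layer $N$, draw $h_N$ independently $k^4$ times. Run the recursion (9) on each $h_N/K_N$ with $\lambda=\eta\sqrt{N/\kappa}$ and $L=2Nd$. Let $\hat\psi_N$ be the average of the squared debts.
> 4. Round $r=\rho\sum_NK_Ne^{Nd/2}\hat\psi_N^{1/2}$ to a set $T$ by Fact 2.2.
>
> **Output:** $\hat S=\{i:s_i=1\}\cup T$.

## 4. Extension to D-optimality on arbitrary regions

The determinant averages over all directions. It can therefore tolerate a small unpaid debt, even one that changes with $\beta$. Let

$$F_D(\pi)=\sup_{\beta\in B}\gamma_\beta\,\big(\det\mathcal I(\pi;\beta)\big)^{-1/p},$$

where the $\gamma_\beta$ are positive and bounded. This covers both minimax D-optimality and maximin D-efficiency.

**Theorem 4.1.** *Let $B$ be any $\kappa$-regular region, let $\varepsilon\in(0,1)$, and let $\pi$ solve (4) for $F_D$. Suppose $k\ge C'\kappa^{10}p/\varepsilon^2$, where $C'$ is an absolute constant. Given $\pi$, a polynomial-time algorithm finds, with probability at least $1/2$, a set $\hat S$ with $|\hat S|\le k$ and $F_D(\hat S)\le(1+\varepsilon)F_D(\pi)$.*

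*Proof.* It suffices to prove the ratio $\exp(O(\kappa^4\varepsilon))$ when $\varepsilon\le1/2$ and $k\ge C\kappa^2p/\varepsilon^2$, and then to rescale $\varepsilon$.

Run Algorithm 1 for the single point $\check\beta$, taking $\zeta=0$ and $d=1$. It succeeds with probability at least $0.7$. All weights $\omega_i$ lie in $[1,\kappa]$, so in that event

$$\mathcal I(\hat S;\beta)\succeq\kappa^{-2}(1-\varepsilon)\,\mathcal I(\pi;\beta)\qquad\text{for all }\beta\in B. \tag{19}$$

**Unpaid debts are small.** For the analysis only, keep the same $\rho$, $H$ and $s$, and take the layers of the whole region $B$, whose capacity is at most $p$. Apply (14) with $\lambda_N=\eta$ and $L_N=1$. The coefficient of $H$ is at most $3\kappa/\eta\le\mu/2$, and $(1-2\eta)(1-\eta)\ge1-\varepsilon/2$. So (6) gives

$$\mathcal I(\hat S;\beta)+M(\rho\bar c)\succeq(1-\varepsilon)\,\mathcal I(\pi;\beta). \tag{20}$$

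Let $V_N=\sum_i\rho_ic_{N,i}^2$. By (8) and Markov's inequality, $\mathbb E_0e^{V_N/9}\le e^{p+N+3}$ for all $N$, except with probability $\sum_{N\ge1}e^{-N-3}<0.03$. Jensen's inequality and (11), applied to $Z=e^{V_N/18}$, then give

$$\mathbb E_\beta V_N\le9(Np+p+N+3)\le54Np .$$

By (12), uniformly over $\beta\in B$,

$$\|\rho\bar c\|_1\le\sum_NK_N\sqrt{k\,\mathbb E_\beta V_N}=O\big(\kappa^{3/2}\sqrt{kp}\big). \tag{21}$$

**Unpaid debts have small leverage.** Let $\ell_i=v_i^\top M(\pi)^{-1}v_i$. If $\pi_i<1$, the design $(1-t)\pi+tk\mathbf e_i$ is feasible for small $t>0$. Passing to it multiplies $\det\mathcal I(\cdot\,;\beta)$ by at least $(1-t)^p(1+tk\ell_i/\kappa)$, for every $\beta$. Optimality of $\pi$ therefore forces $\ell_i\le\kappa p/k$.

The rows with $\pi_i=1$ have $\rho_i\ge1-\varepsilon/2$ and total leverage at most $p$. With probability at least $0.9$ they satisfy $\sum_{i:\pi_i=1}(1-s_i)\ell_i\le5\varepsilon p$. Combining the two cases with (13) and (21), we get

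$$\sum_i\rho_i\bar c_i\ell_i\le\frac{\kappa p}k\|\rho\bar c\|_1+5\kappa\varepsilon p=O(\kappa^2\varepsilon p).$$

**Conclusion.** Let

$$W=(1-\varepsilon)^{-1}\,\mathcal I(\pi;\beta)^{-1/2}\,\mathcal I(\hat S;\beta)\,\mathcal I(\pi;\beta)^{-1/2}.$$

By (20) and $\mathcal I(\pi;\beta)\succeq M(\pi)$, the matrix $I-W$ is dominated by a positive semidefinite matrix of trace $O(\kappa^2\varepsilon p)$. By (19), $W\succeq\kappa^{-2}I$. Since $-\log x\le\kappa^2(1-x)_+$ for $x\ge\kappa^{-2}$, we obtain $-\log\det W=O(\kappa^4\varepsilon p)$ for every $\beta\in B$. This gives the required ratio. The total failure probability is below $0.43$. □

## 5. Lower bounds

A single point is an ellipsoid, so case 1 of Theorem 1.1 is optimal for large $p$ by the $\Omega(p/\varepsilon^2)$ bound of Nikolov et al. (2022). The next theorem settles the other two cases, even when replacement is allowed.

**Theorem 5.1.** *Let $q\ge2$ be even, $p\ge4q$ and $1\le k\le pq^2/512$. For logistic regression there are a pool, a set $B$ of vertices of a box with $4^q$ vertices and $R=1$, and a design $\pi\in[0,1]^n$ with $\|\pi\|_1=k$, such that every multiset $S$ of at most $k$ rows satisfies*

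$$\min_{\beta\in B}\lambda_{\min}\big(\mathcal I(S;\beta)\big)\le\Big(1-\min\Big\{\frac1{20},\ \frac1{200}\sqrt{\frac{pq}k}\Big\}\Big)\min_{\beta\in B}\lambda_{\min}\big(\mathcal I(\pi;\beta)\big).$$

Thus, for $q^{-1/2}\le\varepsilon<1/20$, inequality (3) can fail whenever $k<pq/(200\varepsilon)^2$. Taking $m=4^q$ matches case 2, and taking $q=2\lfloor p/8\rfloor$ matches case 3.

The proof uses a variant of the graph discrepancy bound of Erdős et al. (1988). Call a sign vector *balanced* if its entries sum to zero.

**Lemma 5.2.** *Let $G$ be a $q\times q$ matrix of nonnegative integers with total $\ell\le q^2/256$. There are $\sigma,\tau\in\{\pm1\}^q$, at least one of them balanced, such that*

$$\sigma^\top G\tau\ge g(\ell):=\min\{\ell/2,\ \sqrt{q\ell}/16\}.$$

*Proof.* Let $n_a$ be the row sums, and call the $q/2$ rows with the smallest sums *light*. Suppose first that the light rows have total at most $\ell/4$. Take $\tau=\mathbf 1$, and let $\sigma$ be $-1$ exactly on the light rows. Then $\sigma^\top G\tau\ge\ell/2$.

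Otherwise the light rows have total above $\ell/4$, and each has $n_a\le2\ell/q$. Let $\tau$ be uniformly random. Khintchine's inequality states that $\mathbb E|z^\top\tau|\ge\|z\|_2/\sqrt2$ (Szarek, 1976). Since the entries of $G$ are integers,

$$\mathbb E\|G\tau\|_1\ge\sum_{a\text{ light}}\sqrt{n_a/2}\ge\frac12\sqrt{\frac q\ell}\sum_{a\text{ light}}n_a\ge\frac{\sqrt{q\ell}}8 .$$

Now balance $\tau$ by flipping a uniformly random set of $|\sum_b\tau_b|/2$ entries that have the majority sign. By symmetry, each entry is flipped with probability at most $1/(2\sqrt q)$. The expectation therefore drops by at most $\ell/\sqrt q\le\sqrt{q\ell}/16$. Fix a balanced $\tau$ that attains at least the new expectation, and choose $\sigma$ to match the signs of $G\tau$. □

*Proof of Theorem 5.1.* Let $J=p-2q\ge p/2$ and write $\mathbb R^p=\mathbb R^J\times\mathbb R^q\times\mathbb R^q$. For a large number $\Lambda$, the pool consists of the rows

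$$(\mathbf e_j,\ \Lambda\mathbf e_a,\ \Lambda\mathbf e_b)\quad\text{and}\quad(\mathbf e_j,\ -\Lambda\mathbf e_a,\ -\Lambda\mathbf e_b),\qquad j\in[J],\ a,b\in[q],$$

together with one extra row $(0,\Lambda\mathbf e_1,0)$, which ensures full rank. Let $\check\beta=0$. Let $B$ consist of the points $(0,\sigma,\tau)/(2\Lambda)$, where $\sigma,\tau$ are sign vectors and at least one is balanced. All predictors lie in $[-1,1]$, on $B$ and on the enclosing box.

A row indexed by $(j,a,b)$ has predictor $\pm(\sigma_a+\tau_b)/2$. Since $w$ is even, its weight is $\bar w(1-\delta\sigma_a\tau_b)$, where

$$\bar w=\frac{w(0)+w(1)}2,\qquad\delta=\frac{w(0)-w(1)}{w(0)+w(1)}>0.119 .$$

Let $\pi$ give the extra row a tiny weight $\gamma k$ and spread the remaining mass uniformly. By sign symmetry, $\mathcal I(\pi;\beta)$ is block diagonal with blocks of sizes $J$ and $2q$. The first block equals $(1-\gamma)(k/J)\bar w\,I$, because $\sum_{a,b}\sigma_a\tau_b=0$. The second dominates $\Lambda^2$ times a fixed positive definite matrix. For large $\Lambda$ we therefore have

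$$\lambda_{\min}\big(\mathcal I(\pi;\beta)\big)=(1-\gamma)\,\bar w\,k/J\qquad\text{for all }\beta\in B .$$

Now let $|S|\le k$. Some index $j$ occurs in only $\ell\le k/J\le q^2/256$ rows of $S$. Let $G_{ab}$ count the rows of $S$ indexed by $(j,a,b)$, and choose $\beta\in B$ by Lemma 5.2. The function $\ell\mapsto\ell-\delta g(\ell)$ is increasing, so

$$\lambda_{\min}\big(\mathcal I(S;\beta)\big)\le\mathcal I(S;\beta)_{jj}=\bar w\,(\ell-\delta\,\sigma^\top G\tau)\le\frac{\bar wk}J\Big(1-\delta\min\Big\{\frac12,\ \frac1{16}\sqrt{\frac{qJ}k}\Big\}\Big).$$

Finally, $\delta/2>1/20$ and $\delta/(16\sqrt2)>1/200$. The theorem follows on taking $\gamma$ small enough. □

## 6. Concluding remarks and open questions

For regions of bounded predictor radius, a fractional GLM design can be rounded over a whole ellipsoid at the same order of budget as at one point. A polytope with $m$ vertices costs a further factor $\log m$, and a box costs a further factor $p$. Both factors are necessary for minimax E-optimality, and neither is needed for minimax D-optimality.

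Three questions remain.

- Our bounds are tight for three families of shapes. Which invariant of an individual convex body determines its budget?
- Do the minimax A- and V-criteria on general regions behave like D-optimality or like E-optimality?
- What is the correct dependence on $\kappa$? We have not optimized it, nor the $k^4$ draws per layer in Algorithm 1, and a practical method would need to improve both.
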